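# Wormhole Bounds from the Residual: A Direct Proof for Non-Euclidean Distance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean embeddings make large collections of probability distributions cheap to compare, but in general they cannot reproduce Wasserstein distances exactly. Haviv et al. (2024) bound the least possible error from below and above using the negative spectrum of the double-centered distance matrix. We prove both bounds, with the same constants, in a few lines each. The lower bound comes from evaluating the residual matrix on the negative eigenvectors. The upper bound comes from reading the diagonal of one explicit residual. The argument solves no auxiliary optimization problem and uses no theorem beyond the diagonalization of a symmetric matrix. It also applies to costs with a non-zero diagonal, such as entropic optimal transport.

## 1. Introduction

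Data analysis often replaces an expensive notion of distance by Euclidean distance between vectors. Wasserstein Wormhole (Haviv et al., 2024) does this for optimal transport (OT), using a transformer to embed point clouds. Since OT distances are generally non-Euclidean, some error remains however well the network is trained.

The main theoretical result of that work, its Theorems 5.1 and 5.2, places this unavoidable error between two spectral quantities. The proof projects the distance matrix onto a relaxed feasible set. It then repairs the projection with two lemmas, one to restore the zero diagonal and one to establish non-negativity.

Here, we work directly with the residual, the difference between the fitted and given distance matrices. The lower bound needs only one sign condition per negative eigenvector, so the error of an arbitrary embedding never has to be decomposed. For the upper bound we write down actual points, so there is nothing to repair. Section 4 states the bounds, and Supplementary Section A contains the complete proof.

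| Step | Haviv et al. | Via Tsang & Pereira | This proof |
|---|:-:|:-:|:-:|
| Exact decomposition of the error of every candidate | yes | yes | no |
| Nearest positive semidefinite matrix theorem | yes | yes | no |
| Separate lemma or formula to invert double centering | yes | yes | no |
| Separate lemma for non-negativity | yes | no | no |
| Sufficiency of Schoenberg's criterion, to cover both (2) and (3) | yes | yes | no |

**Table 1.** Steps used by the original proof, by the shortest earlier route we know, and by the present proof.

## 2. Prior Work

Classical multidimensional scaling (cMDS) builds coordinates from the positive spectrum of the double-centered distance matrix (Torgerson, 1952). Discarding the negative spectrum gives the nearest positive semidefinite (PSD) matrix (Mardia, 1978; Higham, 1988). Hayden & Wells (1988) treat the corresponding problem for matrices semidefinite on a subspace, which is the relaxation behind the original lower bound.

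The closest work is that of Tsang & Pereira (2016). In the notation of Section 3, they show that a centered configuration with Gram matrix $G$ has error

$$\|E\|_F^2+\tfrac14\sum_{i,j}(E_{ii}+E_{jj})^2,\qquad E=F-2G.$$

They derive this by inverting double centering and expanding a trace. Together with the nearest-PSD theorem, their identity implies both bounds, and this is the shortest earlier route we know. Sonthalia et al. (2021) compute the cMDS error using a Householder reflection and five lemmas. They also prove a stronger lower bound by solving a trace-constrained relaxation. Deng et al. (2024) extend that analysis to indefinite bilinear forms.

Our ingredients are classical. The sign condition is Schoenberg's (1935). Keeping only diagonal entries in an eigenbasis is the idea behind the usual proof of the nearest-PSD theorem; we apply it to the distance residual without first passing to Gram matrices. The cancellation that ends our upper bound is the one used by Tsang & Pereira and by Haviv et al., although we need it for only one configuration. An equivalent entrywise formula for that configuration's residual appears in Mardia & Riley (2021). That the diagonal determines the row and column terms is also standard; see de las Heras Santos et al. (2026, Proposition 2.1). Our contribution is a shorter argument from these ingredients, omitting the steps in Table 1.

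## 3. Preliminaries

### 3.1 Distance Matrices

Let $D$ be a real $N\times N$ matrix that is symmetric and *hollow*, meaning $D_{ii}=0$. We assume neither non-negativity nor the triangle inequality. With $J=I-\frac1N\mathbf 1\mathbf 1^\top$, diagonalize the *criterion matrix*:

$$F=-JDJ=\sum_{k=1}^N\lambda_kv_kv_k^\top .$$

The $v_k$ are orthonormal, and $v_k(i)$ denotes the $i$-th coordinate of $v_k$. An eigenvector with non-zero eigenvalue lies in the range of the projection $J$, so

$$Jv_k=v_k\quad\text{and}\quad\sum_i v_k(i)=0\qquad\text{whenever }\lambda_k\neq0.\tag{1}$$

### 3.2 Stress

**Definition 3.1 (Optimal stress).** The *stress* of a matrix $\hat D$ is $\|\hat D-D\|_F^2$. The optimal stress $\mathcal L^*$ is its infimum over the matrices

$$\hat D_{ij}=\|\alpha_i-\alpha_j\|^2,\qquad \alpha_1,\dots,\alpha_N\in\mathbb R^d,\quad d\text{ arbitrary}.\tag{2}$$

Haviv et al. also use a convex formulation, which ranges over symmetric matrices satisfying

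$$-J\hat DJ\text{ is PSD},\qquad \hat D_{ii}=0,\qquad \hat D_{ij}\ge0.\tag{3}$$

Every matrix of the form (2) satisfies (3), since for any $x$ with $\sum_i x_i=0$,

$$\sum_{i,j}x_ix_j\|\alpha_i-\alpha_j\|^2=-2\Big\|\sum_ix_i\alpha_i\Big\|^2\le0 .$$

The converse also holds (Schoenberg, 1935), but we do not use it. We prove the lower bound for all matrices in (3) and attain the upper bound with a matrix in (2), so both bounds hold in either formulation.

## 4. Bounding the Error of Euclidean Embeddings

The following are Theorems 5.1 and 5.2 of Haviv et al. (2024).

**Theorem 4.1 (Lower Bound).** *Every symmetric hollow matrix $D$ satisfies*

$$\mathcal L^*\ \ge\ \mathbf L=\sum_{k:\lambda_k<0}\lambda_k^2 .$$

**Theorem 4.2 (Upper Bound).** *Every symmetric hollow matrix $D$ satisfies*

$$\mathcal L^*\ \le\ \mathbf U=\mathbf L+\sum_{i,j}(\Delta g_i+\Delta g_j)^2,\qquad \Delta g_i=\frac12\sum_{k:\lambda_k<0}\lambda_k\,v_k(i)^2 .$$

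In $\Delta g_i$, the index $i$ labels a point and the sum runs over eigenvectors. This is the convention used in the original derivation. The sentence accompanying the original statement interchanges the two indices, and Section 5 shows that this must be read as a misprint.

Both proofs concern $R=\hat D-D$. Along an eigenvector with $\lambda_k<0$, the quadratic form of $D$ equals $|\lambda_k|$, while that of any feasible $\hat D$ is at most zero. Each such direction therefore costs at least $\lambda_k^2$ (Section A.1).

For the cMDS points, $R$ equals the negative spectral part of $F$ plus a matrix of the form $c_i+c_j$. The zero diagonal forces $c_i=-\Delta g_i$, and the two parts are orthogonal (Section A.2).

## 5. Worked Example

Let $D$ contain the squared path distances of a star with one hub and four leaves. Hub–leaf entries are $1$, and entries between distinct leaves are $4$. Listing the hub first, an eigenbasis of $F$ is:

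| Eigenvectors | Eigenvalue |
|---|:-:|
| $v_1=\frac12(0,1,1,-1,-1)$, $\ v_2=\frac12(0,1,-1,1,-1)$, $\ v_3=\frac12(0,1,-1,-1,1)$ | $4$ |
| $v_4=\frac1{\sqrt5}(1,1,1,1,1)$ | $0$ |
| $v_5=\frac1{\sqrt{20}}(-4,1,1,1,1)$ | $-4/5$ |

Thus $\Delta g=-\frac1{50}(16,1,1,1,1)$, which gives $\mathbf L=16/25$ and $\mathbf U=2$.

The value of $\mathbf U$ can be checked geometrically. cMDS puts the leaves at the vertices of a regular tetrahedron with edge length $2$, and the hub at its center. Each of the eight hub–leaf entries becomes $3/2$, for a stress of $8\cdot(1/2)^2=2$.

Interchanging the indices would give $\Delta g=-\frac1{50}(5,5,5,4,1)$ and a supposed upper bound of $1.328$. However, inequality (7) in Section B.2 gives $\mathcal L^*\ge64/35>1.8$, so that reading is false.

## 6. Discussion

We have derived both Wormhole bounds directly from the residual. Compared with the original proof, the relaxed projection and both repair lemmas disappear. Compared with the route through Tsang & Pereira, the main saving is in the lower bound, where one inequality replaces a general error identity and a matrix nearness theorem.

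The proof also makes visible a fact implicit in the earlier error formulas: $\mathbf U$ is exactly the stress of cMDS when all positive eigenvalues, and no others, are retained. The cMDS values in Table 2 of Haviv et al. exceed the upper bounds listed there, so they cannot be the stress of this embedding under the same conventions. We have not investigated the source of the difference.

## References

de las Heras Santos, M. N., Falcó, A., and Muñoz Almaraz, F. J. Universal optimality of the double-centred matrix under unitarily invariant norms for dissimilarity data. arXiv:2607.09670, 2026.

Deng, C., Gao, J., Lu, K., Luo, F., Sun, H., and Xin, C. Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms. arXiv:2411.10889, 2024.

Haviv, D., Kunes, R. Z., Dougherty, T., Burdziak, C., Nawy, T., Gilbert, A., and Pe'er, D. Wasserstein Wormhole: Scalable optimal transport distance with transformers. *International Conference on Machine Learning*, 2024. arXiv:2404.09411.

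Hayden, T. L. and Wells, J. Approximation by matrices positive semidefinite on a subspace. *Linear Algebra and its Applications*, 109:115–130, 1988.

Higham, N. J. Computing a nearest symmetric positive semidefinite matrix. *Linear Algebra and its Applications*, 103:103–118, 1988.

Mardia, K. V. Some properties of classical multi-dimensional scaling. *Communications in Statistics – Theory and Methods*, 7(13):1233–1241, 1978.

Mardia, K. V. and Riley, A. D. The classical multidimensional scaling revisited. arXiv:2112.14503, 2021.

Schoenberg, I. J. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36:724–732, 1935.

Sonthalia, R., Van Buskirk, G., Raichel, B., and Gilbert, A. How can classical multidimensional scaling go wrong? *Advances in Neural Information Processing Systems*, 34:12304–12315, 2021.

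Torgerson, W. S. Multidimensional scaling: I. Theory and method. *Psychometrika*, 17(4):401–419, 1952.

Tsang, J. and Pereira, R. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. *SIAM Journal on Optimization*, 2016. arXiv:1402.2703.

---

# Supplementary Materials

## A. Proof of the Bounds

### A.1 Stress Lower Bound

*Proof of Theorem 4.1.* Let $\hat D$ satisfy (3), and put $R=\hat D-D$. If $\lambda_k<0$, then $Jv_k=v_k$ by (1), so

$$v_k^\top Rv_k=v_k^\top(J\hat DJ+F)\,v_k\ \le\ \lambda_k<0.\tag{4}$$

Computing the Frobenius norm in the orthonormal basis $\{v_k\}$ and keeping only these entries gives

$$\|R\|_F^2=\sum_{k,l}(v_k^\top Rv_l)^2\ \ge\sum_{k:\lambda_k<0}\lambda_k^2=\mathbf L.\qquad\blacksquare$$

### A.2 Stress Upper Bound

*Proof of Theorem 4.2.* Put

$$\alpha_i=\Big(\sqrt{\lambda_k/2}\;v_k(i)\Big)_{k:\lambda_k\ge0},\qquad M=\sum_{k:\lambda_k<0}\lambda_kv_kv_k^\top,$$

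so that $2\langle\alpha_i,\alpha_j\rangle=F_{ij}-M_{ij}$. Double centering only subtracts row and column constants, so by symmetry $D_{ij}=-F_{ij}+a_i+a_j$ for some numbers $a_i$. With $c_i=\|\alpha_i\|^2-a_i$, the residual is therefore

$$R_{ij}=\|\alpha_i-\alpha_j\|^2-D_{ij}=M_{ij}+c_i+c_j.\tag{5}$$

Setting $i=j$ gives $c_i=-M_{ii}/2=-\Delta g_i$. By (1), every row and column of $M$ sums to zero, so $\sum_{i,j}M_{ij}(c_i+c_j)=0$. Squaring (5) and summing gives

$$\mathcal L^*\le\|R\|_F^2=\|M\|_F^2+\sum_{i,j}(\Delta g_i+\Delta g_j)^2=\mathbf U.\qquad\blacksquare$$

## B. Consequences of the Argument

Neither observation below is needed for Theorems 4.1 and 4.2.

### B.1 Non-Zero Self-Distances

Entropic OT without debiasing generally assigns a distribution a non-zero cost to itself. Suppose, then, that $D$ is symmetric but not necessarily hollow. Section A.1 is unchanged. In Section A.2, setting $i=j$ in (5) now gives $-D_{ii}=M_{ii}+2c_i$. Hence every symmetric $D$ satisfies

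$$\mathbf L\ \le\ \mathcal L^*\ \le\ \mathbf L+\sum_{i,j}\Big(\Delta g_i+\Delta g_j+\frac{D_{ii}+D_{jj}}2\Big)^2.\tag{6}$$

### B.2 Strictness of the Lower Bound

Let $D$ be hollow again, with $\mathbf L>0$. Let $\hat D$ satisfy (3), and put $R=\hat D-D$. Multiplying (4) by $\lambda_k$ and summing over the negative eigenvalues gives $\sum_{i,j}M_{ij}R_{ij}\ge\mathbf L$. Since $R$ is hollow, Cauchy–Schwarz over the off-diagonal entries yields

$$\mathbf L^2\le\|R\|_F^2\sum_{i\ne j}M_{ij}^2=\|R\|_F^2\Big(\mathbf L-4\sum_i(\Delta g_i)^2\Big).$$

The last factor is therefore positive. It is also less than $\mathbf L$, because $\sum_i\Delta g_i=\frac12\sum_{k:\lambda_k<0}\lambda_k\neq0$. Thus

$$\mathcal L^*\ \ge\ \frac{\mathbf L^2}{\mathbf L-4\sum_i(\Delta g_i)^2}\ >\ \mathbf L.\tag{7}$$

For the star in Section 5, $\mathbf L=16/25$ and $4\sum_i(\Delta g_i)^2=52/125$, so (7) gives $\mathcal L^*\ge64/35$.
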